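# The Exact Memory of Efficient Recursive Estimation for Hidden Markov Models and Autoregressive Models With Markov Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much an efficient recursive estimator of a given hidden Markov model (HMM), or autoregressive (AR) model with Markov regime, must remember. The model is stationary, with $r$ regimes, $p$ parameters, nonsingular Fisher information, and a positive invertible transition matrix. Its densities are smooth and satisfy an explicit nondegeneracy condition that holds for almost all Gaussian models. AR lags are not counted as memory. Let $k\ge1$ be the number of parameter directions in which the complete-data score does not reduce to a function of the observations, and let $D^*=(r-1)(k+1)$. The auxiliary state of a continuous, stable, efficient recursion has minimal dimension exactly $D^*$. An arbitrary one-pass estimator that loses at most $\varepsilon\to0$ of Fisher information per observation, over $n\to\infty$ observations, needs $\frac p2\log n+\frac{p+D^*}2\log\frac1\varepsilon-o(\log n)$ bits. If an additive accumulator is free, it needs $\frac{D^*}2\log\frac1\varepsilon-O(1)$ bits. All three bounds are attained by constructions tuned to the true parameter, the last two under an eighth-moment condition.**

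***Index Terms*—Asymptotic efficiency, finite memory, Fisher information, hidden Markov estimation, minimal realization, recursive estimation.**

## I. Introduction

Recursive estimators are used in signal processing, communications, and econometrics when a data record is too long to store. One wants the accuracy of the maximum-likelihood estimator (MLE) from a small state that is updated once per observation. In this paper, we ask how small that state can be for hidden Markov models (HMMs) and autoregressive (AR) models with Markov regime.

Rydén [14] proposed a recursion on batches of observations. LeGland and Mevel [13] analyzed the recursive maximum-likelihood estimation (RMLE) algorithm, which needs no batches. Krishnamurthy and Yin [12] extended the analysis to AR models with Markov regime and obtained the optimal asymptotic covariance by averaging. Their paper is our starting point. Later work includes the single-limit convergence theorem of Tadić [15] and the asymptotic normality of the off-line MLE [6].

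The RMLE carries the prediction filter and its derivative with respect to every parameter. For $r$ regimes and $p$ parameters, this is $(r-1)(p+1)$ numbers besides the estimate, which is cubic in $r$ when the transition matrix is unknown. The online EM algorithm has a similar cost, as Cappé [5] discusses. It is not evident that the cost is necessary. For single-input linear systems, all sensitivity functions can be generated by a model whose order does not grow with the number of parameters [16]. Moreover, an efficient estimator need not compute any gradient exactly.

Most work on estimation with limited memory concerns independent data; see the survey [3]. Braverman, Garg, and Woodruff [4] showed that tracking a sum of $n$ coin tosses takes order $\log n$ bits. Wu, Wang, and Deng [17] bound the Fisher information retained by a finite-state estimator of a Gaussian mean. Feng and Meng [7] study the memory needed for prediction and generation in a fixed HMM. We know of no result that determines the memory needed to estimate a given model with hidden dynamics.

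Our answer involves one integer. Let $s$ be the dimension of the space of parameter directions in which the complete-data score telescopes to a function of the observations. Assume $k=p-s\ge1$, and put

$$D^*=(r-1)(k+1).$$

Under conditions C1)–C4) below, and with AR lags not counted, our contributions are the following.

1) In Section III, we show that the observations steer the filter and its derivative through an open set of dimension $D^*$. Telescoping is the only obstruction.

2) In Section IV, we prove that the least order of a continuous, stable, efficient recursion is $D^*$. Thus the RMLE is minimal exactly when $s=0$.

3) In Section V, we drop all structural restrictions on the algorithm. For arbitrary time-varying finite-state estimators, we bound from below the number of bits needed for a prescribed loss of information. Under an eighth-moment condition, we give matching constructions.

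4) In Section VI, we compute $D^*$ for Gaussian models. For almost every Gaussian HMM with unknown transitions, levels, and variances, it is $r^3-2r+1$.

The lower bounds hold separately at each parameter value that satisfies the conditions, even for an algorithm designed for that value. The matching constructions are designed in this way, so they are local. We do not address global convergence.

## II. Problem Formulation

### A. Signal Model

Let $\{X_n\}$ be a Markov chain on $\{1,\dots,r\}$ with transition matrix $A(\varphi)=(a_{ij}(\varphi))$, where $\varphi$ ranges over an open subset of $\mathbb R^p$. The observations $Y_n$ are real. For a fixed $d\ge0$, write

$$x_n=(Y_{n-1},\dots,Y_{n-d}),\qquad Z_n=(Y_n,x_n),\qquad \mathcal Y_n=\sigma(Y_t,\ t<n).$$

Given the past and $X_n=i$, the observation $Y_n$ has density $f_i(Z_n;\varphi)$, and $X_{n+1}$ is drawn independently from row $i$ of $A(\varphi)$. The case $d=0$ is an HMM.

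*Notation:* Functions of $\varphi$ are evaluated at the true value $\varphi^*$. The symbols $\nabla$, $\partial_l$, and $\partial_v$ denote derivatives in $\varphi$. A prime denotes transposition, and $\mathbf 1$ is the vector of ones. We write $\operatorname{osc}g=\max_{i,j}|g(i)-g(j)|$. The letter $\kappa$ is a positive constant that depends only on the model and may change from line to line. For $z=(y_0,\dots,y_d)$, set

$$F(z)=\operatorname{diag}(f_i(z)),\qquad M(z)=A'F(z),\qquad \Delta(z)=1+\max_i|\nabla\log f_i(z)|.$$

The following conditions are in force throughout.

C1) $r\ge2$, the map $A(\cdot)$ is continuously differentiable, and $A$ is invertible with all entries at least $\underline a>0$.

C2) Each $f_i$ is positive, twice continuously differentiable in $(z,\varphi)$, and real analytic in $z$ at $\varphi^*$. Also $\int\nabla f_i\,dy_0=0$.

C3) The process $\{X_n,Y_n\}_{n\in\mathbb Z}$ is stationary and ergodic, $E\Delta(Z_0)^2<\infty$, and the information matrix $\mathcal I$ defined below is nonsingular.

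C4) For some real $y,y^\circ$, the $r(r-1)$ differences $\lambda_i-\lambda_j$, $i\ne j$, are distinct. Here $\lambda_i=(d/dy)\log f_i(y)$ if $d=0$, and if $d\ge1$,

$$\lambda_i=\frac{\partial\log f_i}{\partial y_d}(y,y^\circ,\dots,y^\circ)-\frac{\partial\log f_i}{\partial y_d}(y^\circ,y^\circ,\dots,y^\circ).$$

By translating the observations, we take $y^\circ=0$ in the proofs.

### B. Prediction Filter and Score

The filter $u_n(i)=P(X_n=i\mid\mathcal Y_n)$ has entries at least $\underline a$ and satisfies

$$u_{n+1}=\frac{M(Z_n)u_n}{\mathbf 1'M(Z_n)u_n}.\tag{1}$$

Differentiating (1) gives a recursion for $\omega_n(i)=\nabla\log u_n(i)$ and the incremental score $S_n$:

$$S_n+\omega_{n+1}(j)=\sum_i\pi_{ji}(u_n,Z_n)\big[\omega_n(i)+\nabla\log(a_{ij}f_i(Z_n))\big].\tag{2}$$

Here $\pi_{ji}(u,z)$ is proportional to $a_{ij}f_i(z)u(i)$ and sums to one over $i$. The vector $S_n$ is fixed by $\sum_ju_{n+1}(j)\omega_{n+1}(j)=0$. The filter derivative is $w_n(i)=u_n(i)\omega_n(i)$, with columns $w_n^{(l)}\in\mathbb R^r$, $l\le p$.

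All rows of $\pi$ dominate $\underline a$ times one probability vector. Hence $\pi$ contracts oscillations by the factor $\rho=1-\underline a$, and

$$\operatorname{osc}\omega_{n+1}\le\rho\operatorname{osc}\omega_n+\kappa\Delta(Z_n).\tag{3}$$

It follows that (2) has a unique stationary solution, which we use. Both $\omega_n$ and $S_n$ have every moment that $\Delta(Z_0)$ has, and $\{S_n\}$ is a martingale difference sequence by C2). Put

$$L_n=\sum_{t=0}^{n-1}S_t,\qquad \mathcal I=ES_0S_0'.$$

Thus $L_n$ is the score of $Y_0,\dots,Y_{n-1}$ conditional on the past.

We use the martingale central limit theorem (CLT) in the following form. Normalized sums of stationary, ergodic, square-integrable martingale differences are asymptotically normal, with the covariance of one term. This also holds under $P(\cdot\mid\mathcal Y_0)$ almost surely, because the conditional variance and Lindeberg conditions of [8, Corollary 3.1] hold almost surely by the ergodic theorem.

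### C. The Number $D^*$

Let $\mathcal N$ be the space of $v\in\mathbb R^p$ for which there are a function $c$ and constants $\gamma_1,\dots,\gamma_r$ such that

$$\partial_v\log(a_{ij}f_i(z))=c(z)+\gamma_j-\gamma_i\quad\text{for all }i,j,z.\tag{4}$$

With the normalization $\gamma_r=0$, both $c$ and $\gamma$ are linear in $v$. For $v\in\mathcal N$, (2) contracts the oscillation of $v'\omega_n(i)-\gamma_i$ with no forcing term. By stationarity, this oscillation vanishes. Therefore,

$$v'\omega_n(i)=\gamma_i-\gamma'u_n,\qquad v'S_n=c(Z_n)+\gamma'(u_{n+1}-u_n).\tag{5}$$

Define $s=\dim\mathcal N$, $k=p-s$, and $D^*=(r-1)(k+1)$. We assume $k\ge1$, since otherwise (5) shows that no filter is needed. We choose linear coordinates in which $\mathcal N$ is spanned by the last $s$ axes. From now on, $w$ denotes the first $k$ columns of the filter derivative. The pair $(u,w)$ then has $D^*$ free coordinates.

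## III. Accessibility of the Filter and Its Derivative

### A. Preliminaries

A *word* is a finite sequence of real numbers, read as observations from given initial lags. It generates vectors $z_1,\dots,z_m$ and the product $T=M(z_m)\cdots M(z_1)$. A *loop* is a word that is read from zero lags and ends with $d$ zeros. Its other letters are called *free*. A concatenation of loops is a loop.

To treat a matrix and its derivatives together, let $\mathcal A$ be the commutative algebra of expressions $b_0+\sum_{l=1}^k\eta_lb_l$, with real coefficients and $\eta_l\eta_{l'}=0$. Its units are the elements with $b_0\ne0$. On units, the map

$$\ell\Big(b_0+\sum_l\eta_lb_l\Big)=(b_1,\dots,b_k)/b_0$$

turns products into sums. Put

$$\hat T=T+\sum_{l\le k}\eta_l\partial_lT,\qquad \hat u=u+\sum_{l\le k}\eta_lw^{(l)},\qquad \chi=\frac1r\nabla\log|\det T|\in\mathbb R^p.$$

Under concatenation, $\hat T$ is multiplicative and $\chi$ is additive. By (1) and (2), reading a word has two effects:

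$$\hat u\mapsto\frac{\hat T\hat u}{\mathbf 1'\hat T\hat u},\qquad \text{first $k$ coordinates of }\sum S_t=\ell(\mathbf 1'\hat T\hat u).\tag{6}$$

For $v\in\mathcal N$, (4) gives $v'\chi=\sum_tc(z_t)$.

Let $\mathcal G$ be the Lie group of invertible $r\times r$ matrices over $\mathcal A$ modulo units, and write $[\hat T]$ for the class of $\hat T$. Its Lie algebra is $\mathfrak{sl}_r(\mathcal A)$, the traceless matrices over $\mathcal A$. For a loop $y$, let $V(y)\subset\mathfrak{sl}_r(\mathcal A)\oplus\mathbb R^p$ be the span, over the free letters $y_j$, of

$$\Big(\text{traceless part of }\hat T^{-1}\frac{\partial\hat T}{\partial y_j},\ \ \frac{\partial\chi}{\partial y_j}\Big).$$

We use four facts about $\mathfrak{sl}_r=\mathfrak{sl}_r(\mathbb R)$; see [9]. It is simple. Its finite-dimensional representations are completely reducible. Only scalars commute with its adjoint representation. Each of its derivations has the form $X\mapsto[C,X]$.

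### B. Rank Theorem

*Theorem 3.1:* There is a loop $y^*$ with $V(y^*)=\mathfrak{sl}_r(\mathcal A)\oplus\mathfrak a$, where the projection of $\mathfrak a\subset\mathbb R^p$ on the last $s$ coordinates is onto. In particular, $y\mapsto[\hat T(y)]\in\mathcal G$ is a submersion at $y^*$.

*Proof:* Step 1 adapts the maximal-rank argument of accessibility theory; compare [10].

*Step 1: A Lie algebra.* Let $\mathfrak h$ be the span of all the spaces $V(y)$. Let matrices act by conjugation on the first component. If $y$ is followed by $\tilde y$, the product rule gives

$$V(y\tilde y)\supset V(y)+\hat T(y)^{-1}V(\tilde y)\hat T(y).\tag{7}$$

Hence conjugation by $\hat T(y)^{-1}$ maps $\mathfrak h$ into itself, and therefore onto itself.

Choose $y^*$ to maximize $\dim V(y^*)$. By (7), $V(y^*\tilde y)=V(y^*)$ for every $\tilde y$. So $V(y^*)$ contains a conjugate of $\mathfrak h$, and thus equals $\mathfrak h$.

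Conjugation by $\hat T(y)^{-1}\hat T(\tilde y)$ preserves $\mathfrak h$. Differentiating in a free letter at $\tilde y=y$ shows that $\mathfrak h$ is closed under the bracket $[(X,\chi),(\tilde X,\tilde\chi)]=([X,\tilde X],0)$. Using all-zero loops of consecutive lengths, we also see that $\mathfrak h$ is invariant under $\hat M(0)$.

Let $\mathfrak h_1$ be the projection of $\mathfrak h$ on $\mathfrak{sl}_r(\mathcal A)$. Let $\mathfrak h_0\subset\mathfrak{sl}_r$ be obtained from it by setting all $\eta_l=0$.

*Step 2: $\mathfrak h_0=\mathfrak{sl}_r$.* The traceless part of $\Lambda=\operatorname{diag}(\lambda_i)$ belongs to $\mathfrak h_0$. For $d=0$, use the one-letter loop $y$. For $d\ge1$, differentiate the loop $(b,0^{d-1},y,0^d)$ at $b=0$, where $0^j$ stands for $j$ zeros. This gives

$$T^{-1}\frac{\partial T}{\partial b}=M(0)^{-d}\operatorname{diag}\Big(\frac{\partial\log f_i}{\partial y_d}(y,0,\dots,0)\Big)M(0)^d+\text{a matrix independent of }y.$$

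Subtract the same expression at $y=0$, and conjugate by $M(0)^d$.

By C4), $[\Lambda,\cdot]$ has distinct nonzero eigenvalues on the matrix units $E_{ij}$, $i\ne j$. A subspace invariant under $[\Lambda,\cdot]$ is therefore spanned by diagonal matrices and some of the $E_{ij}$. Applying this to $\mathfrak h_0$, we find that the Lie algebra

$$\mathfrak k=\{X\in\mathbb R^{r\times r}:[X,\mathfrak h_0]\subset\mathfrak h_0\}$$

contains all diagonal matrices. It is invariant under conjugation by $M(0)=A'F(0)$, so it contains every $A'E_{ll}(A')^{-1}$. The $(i,j)$ entry of this matrix is $a_{li}((A')^{-1})_{lj}$, which is nonzero for some $l$. Since $\mathfrak k$ is also invariant under $[\Lambda,\cdot]$, it contains every $E_{ij}$. Thus $\mathfrak h_0$ is a nonzero ideal of $\mathfrak{sl}_r$, and the claim follows.

*Step 3: A deficient rank gives a matrix identity.* Suppose that $\mathfrak h_1\ne\mathfrak{sl}_r(\mathcal A)$. By Step 2,

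$$\Big\{(B_1,\dots,B_k):\sum_l\eta_lB_l\in\mathfrak h_1\Big\}$$

is a proper submodule of $k$ copies of the adjoint representation. By complete reducibility, it is annihilated by a nonzero homomorphism to $\mathfrak{sl}_r$. This homomorphism has the form $\sum_lv_lB_l$. Regard $v\neq0$ as a vector of $\mathbb R^p$ whose last $s$ coordinates vanish.

The substitution $\eta_l=v_l\eta$, with $\eta^2=0$, maps $\mathfrak h_1$ onto a graph $\{X+\eta\,\delta(X):X\in\mathfrak{sl}_r\}$. The graph is a Lie algebra, so $\delta$ is a derivation, say $\delta=[C,\cdot]$. The graph is then $(I+\eta C)\mathfrak{sl}_r(I-\eta C)$.

For any loop, define $B$ by

$$(I-\eta C)(T+\eta\,\partial_vT)(I+\eta C)=T(I+\eta B).$$

By Step 1, conjugation by this matrix preserves the real algebra $\mathfrak{sl}_r$. Hence $B$ commutes with $\mathfrak{sl}_r$ and is scalar. That is,

$$\partial_vT-CT+TC\in\mathbb RT\quad\text{for every loop.}\tag{8}$$

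Let $T_0(x)$ be the product for $d$ zeros read from lags $x$. Define the continuous function $C(x)$ by $\partial_vT_0(x)=CT_0(x)-T_0(x)C(x)$. If a word with product $T$ leads from zero lags to $x$, then (8) for $T_0(x)T$ gives $\partial_vT-C(x)T+TC\in\mathbb RT$. Apply this to both $T$ and $M(z)T$. We obtain a scalar function $c$ such that

$$\partial_vM(z)=C(x^+)M(z)-M(z)C(x)+c(z)M(z),\tag{9}$$

where $x=(y_1,\dots,y_d)$ and $x^+=(y_0,\dots,y_{d-1})$.

*Step 4: The identity forces $v\in\mathcal N$.* Put $U(x^+)=(A')^{-1}(\partial_vA'-C(x^+)A')$. Multiply (9) on the left by $M(z)^{-1}$. The off-diagonal entries give

$$U_{ij}(x^+)f_j(z)/f_i(z)=-C_{ij}(x),\qquad i\ne j.$$

If $d=0$, then $f_j/f_i$ is nonconstant by C4), so $U_{ij}=C_{ij}=0$.

If $d\ge1$, fix $y_1,\dots,y_{d-1}$. Unless $U_{ij}$ and $C_{ij}$ both vanish for all $y_0,y_d$, the ratio $f_j/f_i$ is a function of $y_0$ times a function of $y_d$. But $\partial^2\log(f_j/f_i)/\partial y_0\partial y_d$ is a nonzero analytic function by C2) and C4). Factorization therefore fails for a dense set of $(y_1,\dots,y_{d-1})$. By continuity, $U$ and $C$ are again diagonal.

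The definition of $U$ now reads $\partial_v\log a_{ij}=U_{ii}(x^+)+C_{jj}(x^+)$. So $\gamma_j=C_{jj}-C_{rr}$ is constant. Absorbing $C_{rr}(x^+)-C_{rr}(x)$ into $c(z)$ turns (9) into (4). Thus $v\in\mathcal N$, which contradicts the choice of $v$. We conclude that $\mathfrak h_1=\mathfrak{sl}_r(\mathcal A)$.

*Step 5: The second component.* Brackets span $\mathfrak{sl}_r(\mathcal A)$. Hence $\mathfrak h$ contains $\mathfrak{sl}_r(\mathcal A)\oplus0$ and equals $\mathfrak{sl}_r(\mathcal A)\oplus\mathfrak a$ for some $\mathfrak a$.

If the projection of $\mathfrak a$ were not onto, some nonzero $v\in\mathcal N$ would annihilate $\mathfrak a$. Then $\sum_tc(z_t)$ would be constant over loops of a given length. Apply this to $(Y_{-d},\dots,Y_{n-1},0^d)$ and use (5). It gives $v'L_n=nc(0)+O_P(1)$, which contradicts the CLT because $v'\mathcal Iv>0$. □

### C. Minorization

Let $m$ be the length of the word $(0^d,y^*)$. Let $\nu$ be the uniform law on the unit ball of $\mathbb R^m$ centered at this word.

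*Lemma 3.2:*

a) There are a bounded neighborhood $O$ of $0\in\mathbb R^d$ and a nonempty open set $O'\subset\mathbb R^d\times\mathcal G$ with the following property. For initial lags in $O$, the law under $\nu$ of the final lags and $[\hat T]$ dominates $\kappa^{-1}$ times the product of Lebesgue and left Haar measure on $O'$.

b) There are an event $\mathcal E\in\mathcal Y_0$ of positive probability and a box in $\mathbb R^{d+D^*+p}$, with first factor inside $O$, with the following property. On $\mathcal E$, the law of $(x_m,u_m,w_m,L_m)$ given $\mathcal Y_0$ dominates $\kappa^{-1}$ times Lebesgue measure on the box.

*Proof:* Suppose that a map and its derivative depend continuously on a parameter, and that the map is a submersion at some point. Complete it to a local diffeomorphism by adding coordinates. The inverse function theorem shows that the image of Lebesgue measure has a density bounded below near the image point, uniformly for nearby parameters. It therefore suffices to check two submersions at $(0^d,y^*)$.

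The last $d$ letters control the final lags, and the free letters of $y^*$ leave them fixed. Theorem 3.1 now gives a).

For b), take as parameter the initial $(x,u,w)$, near a point in the support of its stationary law. The directions in $\mathfrak{sl}_r(\mathcal A)\oplus0$ move $\hat T\hat u$ with velocity $X\hat T\hat u$, up to a real multiple of $\hat T\hat u$, where $X\in\mathfrak{sl}_r(\mathcal A)$ is arbitrary. Since $r\ge2$ and the entries of $\hat T\hat u$ are units, these velocities fill $\mathcal A^r$. By (6), $u_m$, $w_m$, and the first $k$ coordinates of $L_m$ can thus be moved arbitrarily, with $\chi$ stationary. By (5), the directions in $\mathfrak a$ supply the last $s$ coordinates of $L_m$. Finally, the conditional density of the word is locally bounded below. □

## IV. Minimal Order of an Efficient Recursion

A stochastic approximation algorithm has slow variables, such as the estimate, its average, and a gain matrix. It also has an auxiliary state $\xi_n$ that moves by steps of order one. When the usual rate-of-convergence theory applies (see [2] and [12, Section IV]), the averaged estimate has the expansion

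$$\sqrt n(\overline\varphi_n-\varphi^*)=\frac{\mathcal I^{-1}}{\sqrt n}\sum_{t<n}h(\xi_t,Z_t)+o_P(1),\qquad \xi_{t+1}=\Phi(\xi_t,Z_t),$$

with the slow variables frozen at their limits. The MLE has the same expansion with $S_t$ in place of $h$. We work directly with the frozen pair $(\Phi,h)$, so slow variables are not counted.

A *recursion of order $D$* consists of a set $\Xi\subset\mathbb R^D$ and continuous maps $\Phi:\Xi\times\mathbb R^{d+1}\to\Xi$ and $h:\Xi\times\mathbb R^{d+1}\to\mathbb R^p$. It is *stable* if the following conditions hold.

A1) There is a $\mathcal Y_n$-measurable solution $\xi_n$, jointly stationary with the observations.

A2) Under the constant input $y^\circ$, every orbit stays in a compact subset of $\Xi$.

A3) There is a continuous $g$ such that, with $g_n=g(x_n,u_n,\xi_n)$, the sequence $h(\xi_n,Z_n)+g_{n+1}-g_n$ is a square-integrable martingale difference sequence for the observations.

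The recursion is *efficient* if $\sum_{t=0}^{n-1}h(\xi_t,Z_t)-L_n=o_P(\sqrt n)$.

*Remark 4.1:* Condition A3) is the familiar Poisson equation hypothesis [2]. If that equation for the chain $(X_n,x_n,\xi_n)$ has a continuous square-integrable solution $g^i(x,\xi)$, and $h$ is square integrable, take $g=\sum_iu(i)g^i$. For the RMLE, take $g=0$.

*Theorem 4.2:* Under C1)–C4) and $k\ge1$, the least order of a stable efficient recursion is $D^*$.

*Proof:* Take $\xi=(u,w)$, recover the last $s$ columns of the derivative from (5), and let $h=S_n$. This recursion is efficient and has order $D^*$. Condition A2) follows from (3).

For the converse, consider any stable efficient recursion. The martingale differences $h(\xi_n,Z_n)+g_{n+1}-g_n-S_n$ have sums of order $o_P(\sqrt n)$. By the CLT, they vanish:

$$S_n=h(\xi_n,Z_n)+g_{n+1}-g_n\quad\text{almost surely.}\tag{10}$$

Future observations have a positive conditional density, and both sides are continuous in them. Hence there is an initial condition from which (10) holds along *every* word. After reading $d$ zeros, we may assume that its lags are zero.

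Suppose that two loops lead from this initial condition to the same $\xi$, with filter states $\hat u_1$ and $\hat u_2$. We claim that $\hat u_1=\hat u_2$.

Continue both with a loop $y$ and then $j$ zeros. The two auxiliary trajectories coincide, so the terms in $h$ cancel when we subtract the summed identities (10). Both filters converge to the Perron vector of $M(0)$ as $j\to\infty$. By A2) and continuity, the difference of the terminal values of $g$ tends to zero. In view of (6),

$$\lim_{j\to\infty}\Big[\ell\big(\mathbf 1'\hat M(0)^j\hat T(y)\hat u_1\big)-\ell\big(\mathbf 1'\hat M(0)^j\hat T(y)\hat u_2\big)\Big]\tag{11}$$

exists and does not depend on $y$.

The expression in brackets depends on $y$ only through $[\hat T(y)]$. By Theorem 3.1, for every small real matrix $B$ some loop has class $[(I+\eta_1B)\hat T(y^*)]$. Compare the first coordinate of (11) for this loop and for $y^*$. With $T=T(y^*)$ and $\beta$ the left Perron vector of $M(0)$, we get

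$$\beta'B\Big(\frac{Tu_1}{\beta'Tu_1}-\frac{Tu_2}{\beta'Tu_2}\Big)=0.$$

Since $B$ is arbitrary and $T$ is invertible, $u_1=u_2$.

All terms in $g$ now cancel as well. So (6) and (10) give $\mathbf 1'T(y)(w_1-w_2)=0$ for every loop $y$. Up to scalars, the matrices $T(y)$ fill an open set. Hence $w_1=w_2$, and the claim is proved.

Let $\hat u^*$ be the filter state reached from the initial condition by $y^*$. For $\hat u$ near $\hat u^*$ with $\mathbf 1'\hat u=1$, the submersion provides a loop, continuous in $\hat u$, with class

$$\big[(I+(\hat u-\hat u^*)\mathbf 1')\hat T(y^*)\big].$$

This loop leads to $\hat u$. By the claim, the auxiliary state that it reaches is a continuous injective function of $\hat u$. We have thus embedded an open subset of $\mathbb R^{D^*}$ in $\mathbb R^D$. Brouwer's invariance of domain theorem gives $D\ge D^*$. □

Invariance of domain is a known way to bound the dimension of an exactly computed state; see, for example, [11]. Here it is (10) that makes it applicable to statistical efficiency.

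## V. Finite-State Estimators

### A. Formulation and Main Result

We now allow arbitrary algorithms and count bits. An *$N$-state estimator* has the form

$$\xi_{t+1}=\Phi_t(\xi_t,Z_t)\in\{1,\dots,N\},\qquad 0\le t<n,$$

and outputs a vector $G=G(\xi_n)\in\mathbb R^p$. An estimator *with accumulator* may instead output $G=\sum_{t=0}^{n-1}h_t(\xi_t,Z_t)$, computed exactly. The first kind is a special case of the second. The maps need only be measurable. They and $\xi_0$ may depend on $n$, on $\varphi^*$, and on the past $\mathcal Y_0$.

The estimator has *loss at most $\varepsilon$* if

$$E|L_n-G|^2\le\varepsilon n.\tag{12}$$

Let $N(n,\varepsilon)$ be the least number of states that achieves (12). Let $N_a(n,\varepsilon)$ be the least number with an accumulator. Randomization does not reduce either, since the best seed can be fixed.

The score of a statistic is the conditional expectation of the full score; see [1] for its use with quantized data. So, for the best output map, (12) says precisely that the Fisher information of $\xi_n$ given $\mathcal Y_0$ has trace at least $n\operatorname{tr}\mathcal I-\varepsilon n$. With an accumulator, $\varepsilon$ measures the mean-square departure from the expansion of the MLE.

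*Theorem 5.1:* Assume C1)–C4) and $k\ge1$, and let $0<\varepsilon<1$.

a) For all $n$ above a threshold that depends only on the model,

$$\log N_a(n,\varepsilon)\ge\frac{D^*}2\log\frac1\varepsilon-\kappa.$$

b) As $n\to\infty$ and $\varepsilon\to0$, at any relative speed,

$$\log N(n,\varepsilon)\ge\Big(\frac p2-o(1)\Big)\log n+\frac{p+D^*}2\log\frac1\varepsilon.$$

c) If $E\Delta(Z_0)^8<\infty$, then for all $n$,

$$N_a(n,\varepsilon)\le\kappa\varepsilon^{-D^*/2},\qquad N(n,\varepsilon)\le\kappa n^{p/2}\varepsilon^{-(p+D^*)/2}.$$

*Remark 5.2:* Under the moment condition, the least loss with an accumulator and $N$ states is of exact order $N^{-2/D^*}$, uniformly in large $n$. Without an accumulator, keeping the total information loss below a fixed constant takes $(p+D^*/2+o(1))\log_2n$ bits.

### B. Lower Bounds

Fix an estimator with accumulator that satisfies (12). Put

$$R=L_n-G,\quad H_t=\sum_{j<t}h_j(\xi_j,Z_j),\quad R_t=E[R\mid\mathcal Y_t],\quad R_t(i)=E[R\mid\mathcal Y_t,X_t=i].$$

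By the Markov property, $E[G\mid\mathcal Y_t,X_t=i]=H_t+g_t^i(x_t,\xi_t)$ for some functions $g_t^i$. Dependence on $\mathcal Y_0$ is suppressed here and below. Hence

$$R_t=L_t-H_t-g_t(x_t,u_t,\xi_t),\qquad g_t(x,u,\xi)=\sum_iu(i)g_t^i(x,\xi).\tag{13}$$

We first choose a time near which little information is lost. Let

$$e_t=E|R_{t+1}-R_t|^2+E\big(\operatorname{osc}R_{t+1}(\cdot)\big)^2,\qquad 0\le t<n.$$

The first terms sum to at most $\varepsilon n$. For the second terms, note that $R_t(X_t)$ is the Doob martingale of $R$ for the filtration $\mathcal Y_t\vee\sigma(X_j,\ j\le t)$. Given everything up to $(X_t,Y_t)$, the variable $R_{t+1}(X_{t+1})$ has variance at least $(\underline a/2)(\operatorname{osc}R_{t+1}(\cdot))^2$. Therefore $\sum_te_t\le\kappa\varepsilon n$.

By the weak-type Hardy–Littlewood maximal inequality, there is a $t\in[n/2,3n/4]$ such that

$$\sum_{|j-t|\le b}e_j\le\kappa\varepsilon b\quad\text{for all }b\ge1.\tag{14}$$

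Fix this $t$, and assume $n>4m$.

*Lemma 5.3:* There are functions $\check u$ and $\check w$ such that

$$E\Big[1_{\{x_t\in O\}}\Big(|u_t-\check u(\xi_t,x_t)|^2+|w_t-\check w(\xi_t,x_t,u_t)|^2\Big)\Big]\le\kappa\varepsilon.$$

*Proof:* We use the following observation. Suppose that a map $\Psi$ into a Hilbert space satisfies $|u-\tilde u|\le\kappa\|\Psi(u)-\Psi(\tilde u)\|$. Then the variance of a random $u$ is at most $\kappa E\|\Psi(u)-\Psi_0\|^2$ for any fixed $\Psi_0$, as one sees by taking an independent copy of $u$. We apply this conditionally, with $\check u$ and $\check w$ the conditional means.

On $\{x_t\in O\}$, the conditional law of the next $m$ observations dominates $\nu/\kappa$. By (14), the variables $R_{t+m}-R_t$ and $R_{t+m}(1)-R_t$ thus have mean square at most $\kappa\varepsilon$ on this event when those observations are replaced by a word $y$ whose conditional law is at most $\kappa\nu$.

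*Recovering $w$.* By (6) and (13), the first $k$ coordinates of $R_{t+m}-R_t$ equal

$$\frac{\mathbf 1'T(y)w_t}{\mathbf 1'T(y)u_t}+\text{a function of }(\xi_t,x_t,u_t,y).$$

The first term is linear in $w_t$. By Lemma 3.2 a), its norm in $L^2(\nu)$ is at least $|w_t|/\kappa$. The observation gives the bound for $w_t$.

*Recovering $u$.* Let $\hat\beta'=\mathbf 1'\hat M(Z_{n-1})\cdots\hat M(Z_{t+m})$, with real part $\beta'$. Let $E_{x^+}$ denote expectation over $\hat\beta$ given $X_{t+m}=1$ and $x_{t+m}=x^+$. The first coordinate of $R_{t+m}(1)-R_t$ equals

$$E_{x^+}\ell_1\big(\hat\beta'\hat T(y)\hat u_t\big)+\text{a function of }(\xi_t,x_t,y)+\text{a term independent of }y.\tag{15}$$

Draw $(x^+,\tau)$ uniformly from a small open set with compact closure in $O'$. Independently draw $B$ uniformly from a small ball about zero in $\mathfrak{sl}_r$. Then both $(x^+,\tau)$ and $(x^+,[I+\eta_1B]\tau)$ have bounded densities supported in $O'$. Draw two words from $\nu$, conditioned to have these respective final lags and classes. By Lemma 3.2 a), each word has law at most $\kappa\nu$. Their joint law depends only on $x_t$.

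Subtract (15) for the two words. The last term cancels, and the unit relating the two matrices depends only on $x_t$ and the words. What remains is a function of $\xi_t$, $x_t$, and the words, plus

$$\Psi(u_t)=E_{x^+}\frac{\beta'BTu_t}{\beta'Tu_t},$$

where $T$ is the product for the first word. It remains to check the hypothesis of the observation for $\Psi$.

Let $v$ and $\tilde v$ be $Tu$ and $T\tilde u$, normalized to sum to one. Then

$$\Psi(u)-\Psi(\tilde u)=\operatorname{tr}(BW),\qquad W=E_{x^+}\Big[\Big(\frac v{\beta'v}-\frac{\tilde v}{\beta'\tilde v}\Big)\beta'\Big].$$

Since $\operatorname{tr}W=0$, the mean square over $B$ is at least $|W|^2/\kappa$.

The number $\sum_iW_{ii}\log(v_i/\tilde v_i)$ is the expected symmetrized Kullback–Leibler divergence between the laws proportional to $\beta_iv_i$ and $\beta_i\tilde v_i$. On $\{|Y_{t+m}|\le1\}$, which has probability at least $1/\kappa$, the ratios $\beta_i/\beta_j$ are bounded. Pinsker's inequality shows that this number is at least $|v-\tilde v|^2/\kappa$.

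The entries of $v$ and $\tilde v$ are at least $\underline a$, so $|\log(v_i/\tilde v_i)|\le\kappa|v-\tilde v|$. Hence $|v-\tilde v|\le\kappa|W|$. Finally, $T$ lies in a compact set of positive invertible matrices, so $|u-\tilde u|\le\kappa|v-\tilde v|$. □

*Proof of Theorem 5.1 a):* Put $t_0=t-m$, and shift Lemma 3.2 b) to time $t_0$. It yields a probability measure $Q\le\kappa P$ on $\mathcal Y_t$ with two properties. On $\mathcal Y_{t_0}$, it is $P$ conditioned on the shifted event $\mathcal E$. Under $Q$, the vector $(x_t,u_t,w_t,L_t-L_{t_0})$ is uniform on the box and independent of $\mathcal Y_{t_0}$.

For $v\in\mathbb R^j$, write $\psi_\varepsilon(v)=\varepsilon^{-j/2}\exp(-|v|^2/\varepsilon)$. Its integral does not depend on $\varepsilon$. Using the free coordinates of $u$ and $w$, define for each state $\alpha\le N$

$$W_\alpha=\psi_\varepsilon\big(u_t-\check u(\alpha,x_t)\big)\,\psi_\varepsilon\big(w_t-\check w(\alpha,x_t,u_t)\big).$$

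Integrating over $w_t$ and then $u_t$ gives $E_QW_\alpha\le\kappa$. By Jensen's inequality and Lemma 5.3,

$$\log(\kappa N)\ge\log E_QW_{\xi_t}\ge E_Q\log W_{\xi_t}\ge\frac{D^*}2\log\frac1\varepsilon-\kappa.\tag{16}$$

This proves a). □

*Proof of Theorem 5.1 b):* Now $H_t=0$, so $g_t(x_t,u_t,\xi_t)=L_t-R_t$. We show that the state must also encode the score on every time scale. The use of many scales is inspired by the coin problem [4].

Fix an integer $K\ge2$, and assume $\varepsilon K\le1$. The constants $\kappa$ below do not depend on $K$. Put $J=\lfloor\log_Kt_0\rfloor$ and $t_j=t_0+1-K^j$ for $0\le j\le J$. For $j\ge1$, let

$$q_j=\sup_{b\in\mathbb R^p}E\Big[\exp\Big(-\frac{|L_{t_{j-1}}-L_{t_j}-b|^2}{K^{j-1}}\Big)\,\Big|\,\mathcal Y_{t_j}\Big]\le1.$$

By stationarity, $Eq_j$ depends only on $j$ and $K$. After a shift of $t_j$ to zero, the conditional law of $(L_{t_{j-1}}-L_{t_j})/K^{(j-1)/2}$ converges almost surely to the normal law with covariance $(K-1)\mathcal I$. Weak convergence is uniform over translates of a bounded Lipschitz function. Hence

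$$Eq_j\le\kappa K^{-p/2}\quad\text{for }j>j_0(K).\tag{17}$$

Write $g_\alpha=g_t(x_t,u_t,\alpha)$, and define

$$\widetilde W_\alpha=W_\alpha\,\psi_\varepsilon(L_t-R_{t_0}-g_\alpha)\prod_{j=1}^J\frac1{q_j}\exp\Big(-\frac{|L_{t_{j-1}}-R_{t_j}-g_\alpha|^2}{K^{j-1}}\Big).$$

We claim that $E_Q\widetilde W_\alpha\le\kappa$. First integrate over $L_t-L_{t_0}$ and $w_t$. Next fix $(x_t,u_t)$, so that $g_\alpha$ is $\mathcal Y_0$-measurable, and bound $Q$ by $\kappa P$ on $\mathcal Y_{t_0}$. The $j$th factor of the product is $\mathcal Y_{t_{j-1}}$-measurable and has conditional mean at most one given $\mathcal Y_{t_j}$. The factors can thus be removed in the order $j=1,\dots,J$. Integrating over $u_t$ proves the claim.

At $\alpha=\xi_t$, the argument of the new $\psi_\varepsilon$ is $R_t-R_{t_0}$, whose mean square is at most $\kappa\varepsilon$. The vector in the $j$th exponent is

$$(L_{t_{j-1}}-L_t)+(R_t-R_{t_j}).$$

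By (14), its mean square is at most $\kappa(K^{j-1}+\varepsilon K^j)\le\kappa K^{j-1}$. These bounds hold under $Q$ as well. Also, $-E_Q\log q_j\ge-\log(\kappa Eq_j)$.

Repeating (16) with $\widetilde W$ and using (17), we obtain

$$\log N\ge\frac{p+D^*}2\log\frac1\varepsilon+\frac p2\big(J-j_0(K)\big)\log K-\kappa(J+1).$$

For fixed $K$, the last two terms equal $(p/2-\kappa/\log K)\log n+O(1)$. Since $K$ is arbitrary, b) follows. □

### C. Matching Construction

Rounding the RMLE directly produces errors that may be correlated over long times. We avoid this by representing each quantization cell by its exact conditional filter and conditional score. The losses at different times are then orthogonal.

*Proof of Theorem 5.1 c):* Let $\beta_t(i)$ be the density of $Y_t,\dots,Y_{n-1}$ given $X_t=i$ and $x_t$, with $\beta_n=\mathbf 1$. Put $b_t=\nabla\log\beta_t$. Differentiating $\beta_t=F(Z_t)A\beta_{t+1}$ gives, as in (3), $\operatorname{osc}b_t\le\rho\operatorname{osc}b_{t+1}+\kappa\Delta(Z_t)$. So $\|\operatorname{osc}b_t\|_2\le\kappa$. Define

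$$\Gamma_t(u,\mu)=\frac{\sum_iu(i)\beta_t(i)[\mu(i)+b_t(i)]}{\sum_iu(i)\beta_t(i)}.$$

Then $L_n=\Gamma_t(u_t,L_t+\omega_t)$.

For a $\sigma$-field $\mathcal B$ with $\mathcal Y_0\vee\sigma(x_t)\subset\mathcal B\subset\mathcal Y_t$, define its *summary* $(\bar u,\bar\mu)$ by

$$\bar u(i)=E[u_t(i)\mid\mathcal B],\qquad \bar u(i)\bar\mu(i)=E\big[u_t(i)(L_t+\omega_t(i)-H_t)\mid\mathcal B\big].$$

Given $\mathcal Y_t$, the future has density $u_t'\beta_t$. Bayes' formula therefore gives

$$E[L_n-H_t\mid\mathcal B,Y_t,\dots,Y_{n-1}]=\Gamma_t(\bar u,\bar\mu).\tag{18}$$

*The estimator.* Suppose that $\xi_t$ and $H_t$ have been defined. Let $(\bar u_t,\bar\mu_t)$ be the summary of $\mathcal B_t=\mathcal Y_0\vee\sigma(x_t,\xi_t)$. By Bayes' formula, (1), and (2), the summary of $\mathcal B_t\vee\sigma(Y_t)$ at time $t+1$ is

$$u^+=\frac{M(Z_t)\bar u_t}{\mathbf 1'M(Z_t)\bar u_t},\qquad \mu^+(j)=\sum_i\pi_{ji}(\bar u_t,Z_t)\big[\bar\mu_t(i)+\nabla\log(a_{ij}f_i(Z_t))\big]-h_t.\tag{19}$$

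Let $\gamma(j)\in\mathbb R^p$ have its first $k$ coordinates zero and its last $s$ coordinates given by (4). Write

$$\mu^+(j)=\sigma+\gamma(j)+\zeta(j),\qquad\zeta(r)=0.$$

With an accumulator, choose $h_t$ to make $\sigma=0$. Without one, set $h_t=0$. For a small $\delta>0$, let $\xi_{t+1}$ record the following cells.

- The cell of $u^+$ in a grid of side $\delta$.
- For $j<r$ and $l\le k$, the cell of $\arctan\zeta_l(j)$ in a grid of side $\delta$.
- Without an accumulator, for $l\le p$, the cell of $\arctan(\sigma_l/\sqrt n)$ in a grid of side $\delta/\sqrt n$.

This uses at most $\kappa\delta^{-D^*}$ states in the first case, and at most $\kappa n^{p/2}\delta^{-p-D^*}$ in the second.

Represent the cell of $u^+$ by a fixed point of it with entries at least $\underline a$. Represent each other cell by the point of its closure nearest to zero. The errors are at most $\delta(1+\zeta_l(j)^2)$ for $\zeta_l(j)$ and $\delta(1+\sigma_l^2/n)$ for $\sigma_l$. For $l>k$, represent $\zeta_l$ by zero. Write $\sigma^\circ$ for the representative of $\sigma$, with $\sigma^\circ=0$ if there is an accumulator.

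*Moments.* Without an accumulator, the definition of the summary and Burkholder's inequality give $\|\sigma\|_8\le\kappa\sqrt n$. So $\|\sigma-\sigma^\circ\|_4\le\kappa\delta$ in both cases.

The new summary satisfies $\bar\mu_{t+1}(i)=E[\theta_i\mu^+(i)\mid\mathcal B_{t+1}]$, where $\theta_i=u^+(i)/\bar u_{t+1}(i)$. The weights have conditional mean one, and $|\theta_i-1|\le\kappa\delta$. Fix a coordinate $l$, and let $o_t$ be the oscillation of that coordinate of $\bar\mu_t-\gamma$. Then

$$o_{t+1}\le(1+\kappa\delta)E[\operatorname{osc}\zeta_l\mid\mathcal B_{t+1}]+\kappa\delta E\big[|\sigma-\sigma^\circ|\mid\mathcal B_{t+1}\big].$$

By (19) and (4),

$$\operatorname{osc}\zeta_l\le\rho\,o_t+\kappa\Delta(Z_t)1_{\{l\le k\}}.$$

For $l>k$, we have $o_0=0$ by (5). Take $\delta$ so small that $(1+\kappa\delta)\rho\le(1+\rho)/2$. Iteration gives, uniformly in $t$,

$$\|\zeta_l\|_4\le\kappa\quad(l\le k),\qquad \|\zeta_l\|_4\le\kappa\delta^2\quad(l>k).\tag{20}$$

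*Loss.* Let $R^\circ=L_n-H_n$ and $\mathcal F_t=\mathcal B_t\vee\sigma(Y_t,\dots,Y_{n-1})$. These $\sigma$-fields decrease, and $R^\circ$ is $\mathcal F_0$-measurable. By (18),

$$E[R^\circ\mid\mathcal F_t]=\Gamma_{t+1}(u^+,\mu^+)-(H_n-H_{t+1}).$$

Replacing $u^+$, $\sigma$, and $\zeta$ by their representatives makes the right side $\mathcal F_{t+1}$-measurable. The replacement changes it by at most

$$\kappa\delta\big(1+|\zeta|^2+\operatorname{osc}b_{t+1}\big)+|\sigma-\sigma^\circ|+\kappa\sum_{l>k}|\zeta_l|.$$

By (20), this has $L^2$ norm at most $\kappa\delta$. Thus each of the orthogonal differences $E[R^\circ\mid\mathcal F_t]-E[R^\circ\mid\mathcal F_{t+1}]$ has mean square at most $\kappa\delta^2$.

At $t=n-1$, the replaced expression is a function $G^\circ(\xi_n)$. Output $G=H_n+G^\circ(\xi_n)$, absorbing the last term into $h_{n-1}$ if there is an accumulator. By orthogonality, $E|L_n-G|^2\le\kappa n\delta^2$. Taking $\delta$ to be a small constant times $\sqrt\varepsilon$ completes the proof. □

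## VI. Examples

In this section, $\varphi$ consists of the $r(r-1)$ free transition probabilities and any unknown parameters of the densities.

*Lemma 6.1:* The number $s$ is the dimension of the space of perturbations $v$ of the density parameters for which all $\partial_v\log(f_i/f_j)$ are constant in $z$.

*Proof:* Equation (4) holds exactly when, for some constants $c_i$,

$$\partial_v\log f_i=c(z)-c_i,\qquad \partial_v\log a_{ij}=c_i+\gamma_j-\gamma_i.$$

The first equation determines the $c_i$ up to a common constant. The rows of $\partial_vA$ sum to zero exactly when $(I-A)\gamma=(c_i)$. This is solvable exactly when $(c_i)$ has stationary mean zero, which fixes the constant. Then $\gamma$ is unique up to a constant, and $\partial_vA$ is unique. □

In the Gaussian examples below, $\mathcal I$ is automatically nonsingular. Indeed, $v'S_0=0$ implies

$$\sum_iu_0(i)f_i(z)\big[v'\omega_0(i)+\partial_v\log f_i(z)\big]=0\quad\text{for all }y_0.$$

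Distinct Gaussian densities are linearly independent over polynomials, so each bracket vanishes. Integrating it against $f_i$ gives $v'\omega_0=0$ and $\partial_vf_i=0$. Then (2) gives $(\partial_vA)'F(z)u_0=0$ for all $y_0$. Hence $\partial_vA=0$ and $v=0$.

*Example 1: Gaussian HMM.* Let $Y_n=q_{X_n}+\sigma_{X_n}e_n$, with $e_n$ independent standard normal variables. Under C1), conditions C2) and C3) hold. Condition C4) holds when the vectors $(q_i/\sigma_i^2,\,1/\sigma_i^2)$ have distinct differences, which is true for almost all parameters. The perturbations in Lemma 6.1 are the common translations of these vectors. So $s=2$ if the levels and variances are unknown, and $s=0$ if they are known. One such redundancy was noticed for the common-variance model in [5, Section 5.2].

*Example 2: Linear AR Model.* Let $Y_n=-b_{X_n}'x_n+\sigma_{X_n}e_n$, with $d\ge1$ and distinct coefficient vectors $b_i$. Assume a stationary ergodic solution with $EY_0^4<\infty$. For Theorem 5.1 c), assume $EY_0^{16}<\infty$. Condition C4) says that the numbers $b_{id}/\sigma_i^2$ have distinct differences.

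Put $\theta_i=(1,b_i)/\sigma_i$. Lemma 6.1 asks that the quadratic form $(\theta_i'z)(\partial_v\theta_i'z)$ not depend on $i$. For $r\ge3$, it would have three nonproportional linear factors, so it vanishes and $s=0$. For $r=2$, it is a multiple of $(\theta_1'z)(\theta_2'z)$, so $s=1$.

*Example 3: Nonlinear AR Model.* Consider the two-regime model of [12, Section VI],

$$Y_n=\exp(-b_{X_n}Y_{n-1}^2)+\sigma_{X_n}e_n,\qquad b_1,b_2>0,\quad b_1\ne b_2.$$

The regression functions are bounded, so under C1) there is a stationary ergodic solution with all moments. The functions $b_iy\exp(-b_iy^2)/\sigma_i^2$ differ at some $y^\circ$, which gives C4). The coefficient of $y_0$ in $\partial_v\log f_i$ is $\partial_v[\exp(-b_iy_1^2)/\sigma_i^2]$. These two functions agree only if both vanish, so $s=0$.

Table I collects the results. For comparison, the RMLE has order $(r-1)(p+1)$.

TABLE I
MINIMAL ORDER UNDER THE CONDITIONS OF EXAMPLES 1–3

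| Model | $p$ | $s$ | $D^*$ |
|---|---|---|---|
| Gaussian HMM, only $A$ unknown | $r^2-r$ | 0 | $(r-1)(r^2-r+1)$ |
| Gaussian HMM, all parameters unknown | $r^2+r$ | 2 | $r^3-2r+1$ |
| Linear AR, $r=2$ | $2d+4$ | 1 | $2d+4$ |
| Linear AR, $r\ge3$ | $r^2+rd$ | 0 | $(r-1)(r^2+rd+1)$ |
| Nonlinear AR of Example 3 | 6 | 0 | 7 |

For instance, take any two-state Gaussian HMM with positive transitions, $a_{11}+a_{22}\ne1$, and distinct emission laws, with all six parameters unknown. The least order of a stable efficient recursion is five, whereas the RMLE has order seven. A bounded total loss of information takes $(8.5+o(1))\log_2n$ bits.

## VII. Conclusion and Extensions

Under C1)–C4) and $k\ge1$, the integer $D^*=(r-1)(k+1)$ governs the memory of efficient recursive estimation. It is the least order of a stable efficient recursion. With an eighth moment, it also determines the exponents relating the number of states to the loss of information. The reason is Lemma 5.3: an estimator that loses little information must implicitly store the filter and $k$ columns of its derivative, however it was designed.

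Several questions remain open. Singular transition matrices, finite observation alphabets, and factorial models fall outside our conditions and may have different exponents. We have not determined the cost of the AR lags, or the true size of the $o(\log n)$ term in Theorem 5.1 b). It would also be useful to attain the bit counts with one computationally simple algorithm that is not tuned to the true parameter.

## References

[1] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[2] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Berlin, Germany: Springer-Verlag, 1990.

[3] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225, 2023.

[4] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. 61st IEEE Symp. Foundations of Computer Science*, 2020.

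[5] O. Cappé, "Online EM algorithm for hidden Markov models," *J. Comput. Graph. Statist.*, vol. 20, 2011; arXiv:0908.2359.

[6] R. Douc, É. Moulines, and T. Rydén, "Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime," *Ann. Statist.*, vol. 32, pp. 2254–2304, 2004.

[7] P. Feng and C. Meng, "Recursive memory for prediction and generation," arXiv:2611.13760, 2026.

[8] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic, 1980.

[9] J. E. Humphreys, *Introduction to Lie Algebras and Representation Theory*. New York: Springer-Verlag, 1972.

[10] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: A Lie-algebraic approach," *SIAM J. Contr. Optim.*, vol. 28, pp. 1–33, 1990.

[11] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881, 2026.

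[12] V. Krishnamurthy and G. G. Yin, "Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime," *IEEE Trans. Inform. Theory*, vol. 48, pp. 458–476, 2002.

[13] F. LeGland and L. Mevel, "Recursive estimation in hidden Markov models," in *Proc. 36th IEEE Conf. Decision and Control*, San Diego, CA, 1997.

[14] T. Rydén, "On recursive estimation for hidden Markov models," *Stochastic Process. Appl.*, vol. 66, pp. 79–96, 1997.

[15] V. B. Tadić, "Analyticity, convergence, and convergence rate of recursive maximum-likelihood estimation in hidden Markov models," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[16] D. F. Wilkie and W. R. Perkins, "Generation of sensitivity functions for linear systems using low-order models," *IEEE Trans. Automat. Contr.*, vol. 14, 1969.

[17] Z. Wu, Z. Wang, and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.
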